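# The Voting Gibbs classifier at a fixed training set size, with application to Bayesian feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Jordan (2001) bound the error of the Voting Gibbs classifier under a misspecified prior, but only when the size of the training set is random. We ask what happens at a given size $m$. Suppose first that the target is fixed and has prior mass $\pi$. We show that with two classes, the cost of misspecification tends to zero at a polynomial rate depending only on $m$ and $\pi$, with no assumption on the rest of the model. With three classes, the worst-case cost does not tend to zero. The difference comes from an arithmetic property of the target, which we identify exactly for any number of classes. We then turn to feature selection, where the target is random. Here no fixed-size guarantee is possible in general. Label noise restores one, and the worst-case sample complexity is then the *square* of the bound available for a random size.

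## 1 Introduction

An attractive property of Bayesian prediction is that a wrong prior can do only a bounded amount of total damage. If the learner's prior is within KL divergence $K$ of the true one, then its additional log loss, summed over all sample sizes, is at most $K$. This says little about any one sample size, and a user usually has just one.

Ng and Jordan (2001) meet this difficulty in their analysis of the Voting Gibbs classifier, which takes a vote among $N$ draws from the posterior. They show that misspecification costs $O(\sqrt{K/m_0})$, and deduce that $O(r^*\log f)$ examples suffice when $r^*$ of $f$ features are relevant. Their theorem draws the training set size uniformly from an interval $[(1-\epsilon)m_0,m_0]$, a condition that they regard as a technicality. In this paper, we ask whether it can be removed. The answer depends on the number of classes and on whether the target is random.

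| Setting | Worst-case additional error at size $m$ (large $N$) |
|---|---|
| Fixed target of prior mass $\pi$, two classes | $O\big((\log^2 m/(\pi^4m))^{1/16}\big)$ |
| Fixed target of prior mass $1/2$, three classes | at least $1/100$ for every $m$ |
| Feature selection, no noise assumption | at least $1/200$ for every $m$ |
| Feature selection, noisy labels | below a small constant from $m=\Theta\big((r^*\log(f/r^*))^2\big)$ onward |

The first row is our main result. We also determine all targets for which the predictive distribution converges uniformly over priors. With two classes, the only exception is a fair coin, on which all classifiers have the same error.

Earlier bounds that use only prior mass either average over time (Barron, 1987; Jeon and Van Roy, 2024) or change the algorithm. Thus Zhang (2006) tempers the likelihood, and the leave-one-out bound of Høgsgaard et al. (2026) requires a bounded loss and a sufficiently high temperature. Fixed-size rates for the ordinary posterior use testing or entropy conditions (Ghosal et al., 2000). An atom at the target ensures convergence for each individual prior (Blackwell and Dubins, 1962), but gives no uniform rate.

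On the negative side, the failures found by Grünwald and Langford (2007) and Zhu et al. (2026) use a wrong likelihood, whereas ours is always correct. The closest precedent for our characterization is Diaconis and Freedman (1993), who found the fair coin to be the exceptional case for posterior consistency within a particular family of priors.

Section 2 fixes notation. Section 3 treats fixed targets, Section 4 treats random targets and feature selection, and Section 5 summarizes. The longer proofs are in the appendices.

## 2 Problem definition and notation

### 2.1 Bayesian classification

Training and test inputs are drawn iid from a distribution $D$ on a standard Borel space $X$. Labels lie in a finite set $Y$, which is $\{0,1\}$ unless stated otherwise. A *model* is a measurable family of conditional distributions $f_\theta(y|x)$. For an example $z=(x,y)$, write $f_\theta(z)=f_\theta(y|x)$. Let $P_\theta$ be the law of $z$ under $\theta$, and $P_\theta u$ the mean of a function $u$.

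The target $\theta^*$ is drawn from a true prior $p$, and the training set $S$ consists of exactly $m\ge1$ draws from $P_{\theta^*}$. The learner uses a prior $\hat p$. The posterior means of $f_\theta$ under the two priors are denoted $q_S$ and $\hat q_S$.

We speak of a *fixed target of mass $\pi$* when $p$ is a point mass at $\theta^*$ and $\hat p(\{\theta^*\})\ge\pi$. We then write $\alpha=f_{\theta^*}$ and $P=P_{\theta^*}$.

### 2.2 The Voting Gibbs classifier and its error

The Bayes optimal classifier $h_B$ predicts a most probable label under $q_S(\cdot|x)$. The Voting Gibbs classifier $h_{VG(N)}$ draws $N$ independent labels from $\hat q_S(\cdot|x)$ and predicts the most frequent. We allow $N=\infty$, meaning a most probable label under $\hat q_S$. Ties go to label 1 when there are two classes, and are broken uniformly otherwise.

Let $\varepsilon(h)$ be the probability of error on a test example, averaged over the target and the training set. The *additional error* is
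$$\mathcal E_m=\varepsilon(h_{VG(N)})-\varepsilon(h_B).$$
Its conditional version given $S$ and $x$ is nonnegative, so lower bounds may be proved on any event determined by $S$ and $x$.

We use two facts about two-class voting. First, if $\hat q_S(1|x)\ge1/2$, then the vote is 1 with probability at least $1/2$. Second, Equation (77) of Ng and Jordan (2001) gives, after averaging,
$$\varepsilon(h_{VG(N)})\le\Big(1+\frac{48}{\sqrt N}\Big)\Big(\varepsilon(h_B)+2\,\mathrm E\,|\hat q_S(1|x)-q_S(1|x)|\Big).\tag{1}$$
Logarithms are natural. Asymptotic notation hides only absolute constants unless it carries a subscript.

## 3 Voting Gibbs with a fixed target

Our first result places no restriction on the size of the model, on the noise level, or on the remaining $1-\pi$ of the prior.

**Theorem 1** *For two classes, any fixed target of mass $\pi$, any $N$, and any $m\ge3$,*
$$\varepsilon(h_{VG(N)})\le\Big(1+\frac{48}{\sqrt N}\Big)\left(\varepsilon(h_B)+O\left(\Big(\frac{\log^2m}{\pi^4m}\Big)^{1/16}\right)\right).$$

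**Proof (Sketch).** The full proof is in Appendix A. Imagine that after training, the learner draws $\theta$ from its posterior and receives $k\ll\sqrt m$ further examples from $P_\theta$. There are two cases.

Suppose that the learner is still unsure of some labels. Then an additional example can be hidden among those on which it is unsure. It follows that the $(m+1)$-st example adds little evidence for telling the target from the learner's mixture, which forces $\hat q_S$ to be close to $\alpha$.

Suppose instead that the learner has become confident. Then a small cluster of nearly deterministic predictors already had a log-weight within about $k$ of the target's. This log-weight behaves like $\sum_i-\log\alpha(z_i)$ plus a constant, and so fluctuates on the scale $\sqrt m$. It is unlikely to lie in so short an interval. The argument fails only if $\alpha$ is nearly deterministic or nearly a fair coin, and both cases are easy. □

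One might expect the restriction to two classes to be a matter of convenience. It is essential.

**Theorem 2** *For every $m$, there is a three-class problem with a fixed target of mass $1/2$ such that $\mathcal E_m\ge1/100$ for every $N$.*

**Proof.** Let $D$ be uniform on $\mathbb F_2^m$, and let $\alpha(\cdot|x)=(\frac12,\frac14,\frac14)$. For $\beta\in\mathbb F_2^m$, let $f_\beta(\cdot|x)$ be $(1,0,0)$ if $\langle\beta,x\rangle=0$, and $(0,\frac12,\frac12)$ otherwise. Spread half of the prior uniformly over these predictors.

The training inputs form a basis with probability at least $\prod_{j\ge1}(1-2^{-j})>0.288$. Exactly one $\beta$ is then consistent with $S$, and it is nonzero with probability at least $1/2$. Its likelihood is $2^m$ times the target's, so its posterior mass is $1/2$.

On the half of the inputs with $\langle\beta,x\rangle=1$, we get $\hat q_S=(\frac14,\frac38,\frac38)$. By comparison with uniform votes, the first class loses with probability at least $2/3$, at a cost of $1/4$. Hence $\mathcal E_m\ge0.288\cdot\frac12\cdot\frac12\cdot\frac23\cdot\frac14>1/100$. □

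In this example, each observation multiplies every likelihood ratio by either 0 or 2. This suggests a definition. A distribution $a$ on $Y$ *splits at level* $c\in(0,1)$ if it is a mixture of its own conditional distributions $a(\cdot|A)$ over sets with $a(A)=c$. A target is *splittable* if there is a single $c$ at which $\alpha(\cdot|x)$ splits for almost every $x$.

**Theorem 3** *Fix a finite $Y$, an atomless $D$, a target $\alpha$, and $\pi\in(0,1)$. Let*
$$\Delta_m=\sup\ \mathrm E\,\big\|\hat q_S(\cdot|x)-\alpha(\cdot|x)\big\|_{TV},$$
*where the supremum is over all models and priors that give the target mass at least $\pi$. If $\alpha$ is not splittable, then $\Delta_m\to0$. If it is splittable, then $\liminf_m\Delta_m>0$.*

The proof is in Appendix B. With two classes, only the fair coin is splittable. A distribution with three positive probabilities splits exactly when it is uniform or one of its probabilities is $1/2$. So the failure in Theorem 2 disappears, as $m\to\infty$, if the target is changed to $(0.51,0.25,0.24)$.

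Even with two classes, fixing the size has a price. A random size gives sample complexity $O(\log(1/\pi))$ for constant accuracy. The next result, proved in Appendix C, shows that a fixed size needs at least the square of this.

**Theorem 4** *For every $m$ and $K\ge5$, there is a two-class problem with a fixed target of mass $e^{-K}$ such that $\mathcal E_m=\Omega(\min\{1,K/\sqrt m\})$ for every $N$.*

**Remark (uniformity).** The models in our lower bounds depend on $m$. They rule out guarantees in terms of $m$ and the prior alone, and do not assert inconsistency for any single prior. Each sits at an abrupt transition of the kind studied by Niles-Weed and Zadik (2021). Such transitions typically have width $\sqrt m$, as in channel dispersion (Polyanskiy et al., 2010). Splittability permits a bounded width.

## 4 Random targets, with application to feature selection

For a general true prior, label noise can take the place of a random sample size. The proof inserts one artificial example, in the spirit of sample amplification (Axelrod et al., 2020).

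**Theorem 5** *Suppose $\lambda\le f_\theta(1|x)\le1-\lambda$ for all $\theta$ and $x$, where $\lambda>0$. Let $K=\mathrm{KL}(p\|\hat p)<\infty$. Then for every $m$ and $N$,*
$$\varepsilon(h_{VG(N)})\le\Big(1+\frac{48}{\sqrt N}\Big)\left(\varepsilon(h_B)+\sqrt{\frac{K+3}{\lambda\sqrt m}}\right).$$

**Proof.** Let $P_j$ and $Q_j$ be the laws of $j$ examples under $p$ and $\hat p$, and let $d_j=\mathrm{KL}(P_j\|Q_j)\le K$. Put $n=m+1$ and $\Lambda=\log(dP_n/dQ_n)$. By the chain rule,
$$d_n-d_m=\mathrm E\,\mathrm{KL}\big(q_S(\cdot|x)\,\|\,\hat q_S(\cdot|x)\big).$$

Take a sample of size $m$ and insert, at a uniformly random position, an input from $D$ labeled by a fair coin. Given $\theta$, the result has density
$$\bar g_\theta=\frac1n\sum_{i=1}^n\frac1{2f_\theta(z_i)}$$
with respect to $P_\theta^n$. Under $P_\theta^n$, this average has mean 1. By Hoeffding's lemma, it is sub-Gaussian with parameter $\sigma=1/(4\lambda\sqrt n)$.

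Let $P'$ and $Q'$ be the images of $P_m$ and $Q_m$ under the insertion. Data processing and the Donsker–Varadhan inequality give $d_m\ge\mathrm E_{P'}\Lambda-\log\mathrm E_{Q'}e^\Lambda$. Equivalently,
$$d_n-d_m\le\mathrm E_p\big[(1-\bar g_\theta)\Lambda\big]+\log\mathrm E_{\hat p}\big[e^\Lambda\bar g_\theta\big],\tag{2}$$
where the subscript is the law of $\theta$ and the sample is drawn from $P_\theta^n$.

In the second term, $e^\Lambda$ is a probability density with relative entropy $d_n\le K$. By sub-Gaussianity and Donsker–Varadhan, this term is at most $\sigma\sqrt{2K}$.

For the first term, let $\ell(\theta)=\log(dp/d\hat p)$. Both $\mathrm E_pe^{-\Lambda}$ and $\mathrm E_pe^{\Lambda-\ell}$ are at most 1. By Markov's inequality, $\Lambda_-$ and $(\Lambda-\ell)_+$ therefore have second moments at most 2. Also $\mathrm E_p\ell_+\le K+1$, and
$$|\Lambda|\le\ell_+(\theta)+(\Lambda-\ell)_++\Lambda_-.$$
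Conditioning on $\theta$ for the first summand, and using Cauchy–Schwarz for the others, bounds the first term of (2) by $\sigma(K+1+2\sqrt2)$.

Thus $d_n-d_m\le2\sigma(K+3)$. Pinsker's inequality and (1) complete the proof. □

We now take the feature selection prior of Ng and Jordan. It picks a size uniformly from $\{0,\dots,f\}$, then a uniform subset $R$ of features of that size. It then picks $\theta$ from a prior $\hat p(\cdot|R)$ on predictors that use only features in $R$. The true prior is $\hat p(\cdot|R^*)$, where $|R^*|=r^*$. Put $\kappa=\log\binom f{r^*}$. Since $\hat p\ge\hat p(R^*)\,p$, we have $K\le\kappa+\log(f+1)$.

**Theorem 6** *In each of the following cases, there is a feature selection problem with $\mathcal E_m\ge1/200$ for every $N$:*

*(a) $f=2$, $r^*=1$, and $m$ is arbitrary;*

*(b) $m\le\kappa^2/64$, and all label probabilities are required to lie in $[1/4,3/4]$.*

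**Proof.** Part (b) is proved in Appendix C. For (a), let the two features be independent and uniform on $\mathbb F_2^m$. Given $R=\{j\}$, the label is a uniformly random linear function of feature $j$. For the other two subsets, it is a fair coin. Let $R^*=\{1\}$.

With probability at least $0.288^2/2$, the training values of each feature form a basis and the target function is nonzero. Then $h_B$ knows the target. The learner gives equal posterior mass to the target and to one nonzero linear function of feature 2. On a quarter of the inputs, the former says 0 and the latter says 1. There $\hat q_S(1|x)=1/2$, and the vote is wrong with probability at least $1/2$. Hence $\mathcal E_m\ge0.288^2/16>1/200$. □

For $1\le r^*\le f/2$, we have $K\le3\kappa$ and $\kappa=\Theta(r^*\log(f/r^*))$. Theorems 5 and 6(b) therefore match.

**Corollary 7** *Let $0<\epsilon_0<1/200$, $N\ge(48/\epsilon_0)^2$, and $1\le r^*\le f/2$. Let $m_0$ be the least positive integer such that $\mathcal E_m\le\epsilon_0$ for all $m\ge m_0$ and all feature selection problems with label probabilities in $[1/4,3/4]$. Then*
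$$m_0=\Theta_{\epsilon_0}\big((r^*\log(f/r^*))^2\big).$$

## 5 Summary

The random training set size in the analysis of Voting Gibbs cannot simply be dropped. Without it, feature selection has no general guarantee, and under label noise its worst-case sample complexity is squared. For a fixed target, prior mass alone gives a uniform guarantee with two classes but not with three. Splittability is the only obstruction to uniform convergence of the predictive distribution.

We have not found the best rate in Theorem 1. For constant accuracy, Theorems 1 and 4 leave the sample complexity between order $\log^2(1/\pi)$ and order $\pi^{-4}\log^2(2/\pi)$.

## A Proof of Theorem 1 (the case of two classes)

### A.1 Two preliminary lemmas

In this subsection, $Y$ is any finite set. Write $S_n=(z_1,\dots,z_n)$, and let $\mathrm E_x$ average over $x\sim D$. Let $Q$ be the law under which $\theta\sim\hat p$ and $z_1,z_2,\dots$ are iid from $P_\theta$. Define
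$$L(S)=\frac{\int\prod_{z\in S}f_\theta(z)\,\hat p(d\theta)}{\prod_{z\in S}\alpha(z)}\in[\pi,\infty].$$
With the convention $1/\infty=0$, the density of $P^n$ with respect to the $Q$-law of $S_n$ is $1/L(S_n)$.

Define a hybrid law $H$ by $dH/dQ=1/L(S_m)\le1/\pi$. Under $H$, the first $m$ examples come from the target, $\theta$ is drawn from the learner's posterior, and all later examples come from $P_\theta$.

**Lemma 8** *For any fixed function $u(z)\in[0,1]$, we have $\mathrm E_H(P_\theta u-Pu)^2\le1/(\pi m)$.*

**Proof.** Let $\bar u$ be the mean of $u$ on $S_m$. Then $\mathrm E_H(\bar u-Pu)^2\le1/(4m)$. Also $\mathrm E_H(\bar u-P_\theta u)^2\le\pi^{-1}\mathrm E_Q(\bar u-P_\theta u)^2\le1/(4\pi m)$. Apply the triangle inequality in $L^2$. □

**Lemma 9** *Let $1\le k\le n$, and let $U_i$ be $S_{n+k}$ with $z_i$ removed. Let $g_i=g(z_i,U_i)\ge0$ and $F=F(\theta,S_n)$, where $g$ and $F$ do not depend on the order of the samples $U_i$ and $S_n$. Then*
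$$\big|\mathrm E_Q[F(g_n-g_{n+k})]\big|\le\sqrt{(2/k)\,\mathrm E_QF^2\ \mathrm E_Qg_1^2}.$$

**Proof.** By exchangeability, we may replace $g_n-g_{n+k}$ with $\frac1n\sum_{i\le n}g_i-\frac1k\sum_{i>n}g_i$. The second moment of this difference is $(\frac1n+\frac1k)(\mathrm E_Qg_1^2-\mathrm E_Qg_1g_2)$. Apply Cauchy–Schwarz. □

### A.2 When the learner remains unsure

Now let $Y=\{0,1\}$. Define the learner's uncertainty and its Hellinger risk by
$$v(S)=\mathrm E_x\big[\hat q_S(0|x)\hat q_S(1|x)\big],\qquad \mathcal H=\mathrm E_P\,\mathrm E_x\Big[1-\sum_y\sqrt{\alpha(y|x)\hat q_{S_m}(y|x)}\Big].$$

**Lemma 10** *For $1\le k\le m$ and $\nu>0$,*
$$\sqrt\pi\,\mathcal H\le\sqrt{2/(k\nu)}+\mathrm E_Q\big[L(S_m)^{-1/2}\,1\{v(S_{m+k})<\nu\}\big].$$

**Proof.** Let $A_j=\mathrm E_QL(S_j)^{-1/2}=\mathrm E_PL(S_j)^{1/2}$. Adding an example $z$ to $S$ multiplies $L(S)$ by $\hat q_S(z)/\alpha(z)$. Since $L\ge\pi$, this gives $A_m-A_{m+1}\ge\sqrt\pi\,\mathcal H$.

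Apply Lemma 9 with $n=m+1$, $F=L(S_n)^{-1/2}$, and
$$g(z,U)=w_U(x)\frac{\alpha(z)}{\hat q_U(z)},\qquad w_U(x)=\frac{\hat q_U(0|x)\hat q_U(1|x)}{\max\{v(U),\nu\}}.$$
Here $\mathrm E_QF^2=1$. Under $Q$, given $U_i=U$, the example $z_i$ has input from $D$ and label from $\hat q_U$. Therefore
$$\mathrm E_Q[g_i^2\mid U_i=U]\le\mathrm E_x\frac{w_U(x)^2}{\hat q_U(0|x)\hat q_U(1|x)}\le\frac1\nu.$$

Since $F$ is determined by $U_{n+k}$ and $\mathrm E_xw_U\le1$, we have $\mathrm E_Q[Fg_{n+k}]\le A_{m+1}$. Conditioning instead on $U_n$ gives
$$\mathrm E_Q[Fg_n]=\mathrm E_Q\left[L(S_m)^{-1/2}\,\mathrm E_x\Big[w_{U_n}(x)\sum_y\alpha(y|x)\Big(\frac{\alpha(y|x)}{\hat q_{S_m}(y|x)}\Big)^{1/2}\Big]\right].$$
Both labels have positive predictive probability wherever $w_{U_n}(x)>0$, so the sum includes both. By Jensen's inequality for $t\mapsto t^{-1/2}$, the sum is at least 1. Moreover, $\mathrm E_xw_{U_n}=1$ when $v(U_n)\ge\nu$. As $(S_m,U_n)$ has the same law as $(S_m,S_{m+k})$,
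$$\mathrm E_Q[Fg_n]\ge A_m-\mathrm E_Q\big[L(S_m)^{-1/2}1\{v(S_{m+k})<\nu\}\big].$$
Lemma 9 now gives the result. □

### A.3 When the learner becomes confident

Write $\varepsilon^*=\varepsilon(h_B)$ and $\gamma=\varepsilon^*(1-2\varepsilon^*)$.

**Lemma 11** *Suppose $m\ge3$, $k\ge1$ and $\gamma>0$. Put $\rho=\gamma/(64e^2\log m)$ and $W=\log(1/\pi)+k+2\log m+2$. Then*
$$\mathrm E_Q\big[L(S_m)^{-1/2}\,1\{v(S_{m+k})<\rho/8\}\big]=O\Big(\frac W{\gamma\sqrt{\pi m}}\Big).\tag{3}$$

**Proof.** *Step 1: Confidence gives a heavy cluster.* Let $B_\theta=\{\theta':1-P_\theta f_{\theta'}\le\rho\}$. For two independent draws $\theta,\theta'$ from $\hat p(\cdot|S)$, the mean of $1-P_\theta f_{\theta'}$ is $2v(S)$. If $v(S)<\rho/8$, two applications of Markov's inequality show that a posterior draw $\theta$ satisfies $\hat p(B_\theta|S)\ge1/2$ with probability at least $1/2$. So the left side of (3) is at most
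$$2\,\mathrm E_Q\big[L(S_m)^{-1/2}1_C\big],\qquad C=\{\hat p(B_\theta|S_{m+k})\ge1/2\}.\tag{4}$$

*Step 2: A heavy cluster has a moderate log-weight.* For $s\in[0,1]$, let $s^\flat=(1-1/m)s+1/m\ge s$. When $\hat p(B_\theta)>0$, define
$$G_\theta(S)=\log\int_{B_\theta}\prod_{z\in S}\frac{f_{\theta'}(z)^\flat}{\alpha(z)^\flat}\,\hat p(d\theta').$$
The smoothing ensures that one example changes $G_\theta$ by at most $\log m$.

Both $P[f_{\theta'}^\flat/\alpha^\flat]$ and $P[\alpha^\flat/\alpha]$ are at most $1+1/m$. Each of the following therefore fails with $H$-probability at most $1/m$; the first two use Markov's inequality, and the third a count of labelings.

- The integral defining $G_\theta(S_m)$, extended to all $\theta'$, is at most $em$.
- $\prod_{i\le m}\alpha(z_i)^\flat/\alpha(z_i)\le em$.
- The predictive probability $\tau$ of the next $k$ labels, given their inputs and $S_m$, is at least $2^{-k}/m$.

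Bayes' rule gives $\hat p(B_\theta|S_m)\ge\tau\,\hat p(B_\theta|S_{m+k})$. If all three statements hold and $C$ occurs, then
$$em\ge e^{G_\theta(S_m)}\ge\frac{L(S_m)\,\hat p(B_\theta|S_m)}{em}\ge\frac{\pi\,2^{-k-1}}{em^2}.$$
Thus $C$ implies $|G_\theta(S_m)|\le W$, outside an event of $H$-probability at most $3/m$.

*Step 3: A moderate log-weight is unlikely.* Let $u_1(z)=1\{y\ne h_B(x)\}$ and $u_2(z)=(2\alpha(z)-1)_+$. Then $Pu_1=\varepsilon^*$ and $Pu_2\ge(1-2\varepsilon^*)/2$. Call $\theta$ *good* if
$$P_\theta u_1\ge\varepsilon^*/2\quad\text{and}\quad P_\theta u_2\ge(1-2\varepsilon^*)/4.$$
By Lemma 8, $\theta$ fails to be good with $H$-probability at most $20/(\pi m\gamma^2)$. We claim that every good $\theta$ with $\hat p(B_\theta)>0$ satisfies
$$P_\theta^m\big(|G_\theta(S_m)|\le W\big)\le\frac{32e^3W}{\gamma\sqrt m}.\tag{5}$$

Fix such a $\theta$ and work under $P_\theta$. Let $\Phi(t)=\int_0^te^{-|s|/W}ds$, so that $|\Phi|\le W$. Since $G_\theta$ is symmetric in the examples, we may replace $u_1(z_m)$ by its sample mean and use Cauchy–Schwarz to get
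$$\mathrm E\big[(u_1(z_m)-P_\theta u_1)\,\Phi(G_\theta(S_m))\big]\le\frac W{2\sqrt m}.\tag{6}$$

For a lower bound, condition on $S_{m-1}$ and put $t=G_\theta(S_{m-1})$. Then
$$G_\theta(S_m)=t+a(z_m)-b(z_m),\qquad a=-\log\alpha^\flat,\quad b=-\log\bar f^{\,\flat},$$
where $\bar f$ is a weighted average of the predictors in $B_\theta$, with weights determined by $S_{m-1}$. Both $a$ and $b$ take values in $[0,\log m]$. Convexity gives $b\le(1-\bar f)\log m$, and hence $P_\theta b\le\rho\log m$. Within distance $\log m\le W$ of $t$, the derivative of $\Phi$ is within a factor $e$ of $\Phi'(t)$.

If $u_1(z)=1$ and $u_1(z')=0$, then $\alpha(z)\le1/2\le\alpha(z')$. It follows that
$$a(z)-a(z')\ge\alpha(z')^\flat-\alpha(z)^\flat\ge u_2(z')/4.$$
Also, $u_2$ vanishes where $u_1=1$. Taking $z,z'$ independent, we obtain
$$\begin{aligned}\mathrm{Cov}\big(u_1,\Phi(t+a)\big)&=\mathrm E\big[u_1(z)(1-u_1(z'))\big(\Phi(t+a(z))-\Phi(t+a(z'))\big)\big]\\&\ge\frac{\Phi'(t)}{4e}\,(P_\theta u_1)(P_\theta u_2)\ \ge\ \frac{\gamma\,\Phi'(t)}{32e}.\end{aligned}$$
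Replacing $t+a$ by $t+a-b$ changes this covariance by at most $e\Phi'(t)\rho\log m=\gamma\Phi'(t)/(64e)$. Averaging over $S_{m-1}$ and comparing with (6) gives $\mathrm E\,\Phi'(t)\le32eW/(\gamma\sqrt m)$. Finally, $|G_\theta(S_m)|\le W$ implies $|t|\le2W$, and so $\Phi'(t)\ge e^{-2}$. This proves (5).

*Step 4: Collecting terms.* On the event that $\theta$ is good and $|G_\theta(S_m)|\le W$, use $L^{-1/2}\le\pi^{-1/2}$ and (5). On the union $E$ of the exceptional events, Cauchy–Schwarz gives $\mathrm E_Q[L(S_m)^{-1/2}1_E]\le\sqrt{H(E)}$. So (4) is at most
$$\frac{64e^3W}{\gamma\sqrt{\pi m}}+2\sqrt{\frac3m+\frac{20}{\pi m\gamma^2}},$$
which proves the lemma. □

### A.4 Combining the two cases

**Proof of Theorem 1.** Let $\delta=\log^2m/(\pi^4m)$. We may assume $\delta\le1$.

Case 1: $\gamma\ge\delta^{1/16}$. Then $\pi^4\gamma^4m\ge1$. Take $k=\lceil(\pi\gamma m\log m)^{1/3}\rceil$. We have $m^{1/4}\le k\le m$ and $\log(1/\pi)\le\log m$, so $W=O(k)$. Lemmas 10 and 11, with $\nu=\rho/8$, give
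$$\mathcal H=O\left(\sqrt{\frac{\log m}{\pi\gamma k}}+\frac k{\pi\gamma\sqrt m}\right)=O\big((\delta/\gamma^4)^{1/6}\big)=O(\delta^{1/8}).$$
Since $\mathrm E|\hat q_S(1|x)-\alpha(1|x)|\le\sqrt{2\mathcal H}$, the theorem follows from (1).

Case 2: $\gamma<\delta^{1/16}$ and $\varepsilon^*\ge1/4$. Every classifier has error at most $1-\varepsilon^*\le\varepsilon^*+4\gamma$.

Case 3: $\gamma<\delta^{1/16}$ and $\varepsilon^*<1/4$. Then $\varepsilon^*\le2\gamma$. The mean probability that $\hat q_S$ assigns to the label other than $h_B(x)$ is $\mathrm E_HP_\theta u_1$. By Lemma 8,
$$\mathrm E|\hat q_S(1|x)-\alpha(1|x)|\le\mathrm E_HP_\theta u_1+\varepsilon^*\le4\gamma+(\pi m)^{-1/2}=O(\delta^{1/16}).$$
Again (1) applies. □

## B Proof of Theorem 3 (the case of many classes)

### B.1 Splittable targets

Suppose that $\alpha$ splits at level $c$. For almost every $x$, the possible mixing weights form a nonempty polytope, whose point of least norm depends measurably on $x$. So there are sets $A(x,\xi)$ with $\alpha(A(x,\xi)|x)=c$ such that, for $\xi$ uniform on $[0,1]$, each label of positive probability lies in $A(x,\xi)$ with probability $c$.

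Partition $X$ into finitely many cells, so finely that the training inputs fall in distinct cells with probability at least $1/2$. Form a random predictor by drawing an independent $\xi$ for each cell and conditioning $\alpha(\cdot|x)$ on $A(x,\xi)$. Share prior mass $1-\pi$ equally among $M=\lceil c^{-m}\rceil$ independent predictors of this kind.

When the cells are distinct, each predictor is consistent with $S$ independently with probability $c^m$. A consistent one has likelihood ratio $c^{-m}$. With probability tending to $1/e$, exactly one is consistent. Its posterior mass is then at least $(1-\pi)/2$, so the total variation error is at least $(1-\pi)(1-c)/2$ at almost every $x$. Some realization of the predictors attains the average error. Hence $\liminf\Delta_m>0$. □

### B.2 Targets that are not splittable

Suppose that, along a sequence of sizes $m\to\infty$, there are priors with expected total variation error at least $\eta>0$. We show that $\alpha$ is splittable, using the notation of Appendix A.1.

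*Step 1: Choosing a stable range of sizes.* This step is a form of the pinning argument (cf. Montanari, 2008). Let $e_n=\mathrm E_Q[-\log\hat q_{S_n}(z_{n+1})]\in[0,\log|Y|]$. For $n\le n'$, exchangeability gives
$$e_n-e_{n'}=\mathrm E_Q\mathrm E_x\,\mathrm{KL}\big(\hat q_{S_{n'}}(\cdot|x)\,\|\,\hat q_{S_n}(\cdot|x)\big)\ge0.$$
The sequence $k_0=\lceil\log m\rceil$, $k_{j+1}=k_j^5$ has a number of terms below $m^{1/10}$ that tends to infinity. So we can choose $k\in[\log m,m^{1/10}]$ with $e_{m+k}-e_{m+k^5}\to0$. Put
$$n=m+k,\qquad T=m+k^5+1,\qquad W=k^2.$$
For large $m$, we have $W\ge\log(1/\pi)$.

Let $a(z)=\min\{-\log\alpha(z),2W\}$. Since $s\log^2s\le1$ on $[0,1]$, we have $Pa^2\le|Y|$. Call $\theta$ *good* if $P_\theta a^2\le2|Y|$. The event
$$E=\{\theta\text{ is good},\ \log L(S_n)\le W/2\}$$
has $H(E)\to1$, for the following reasons. First, Lemma 8 applied to $a^2/(4W^2)$ shows that $\theta$ is good with probability tending to 1. Second, $H(\log L(S_m)>W/4)\le e^{-W/4}$. Third, for good $\theta$, Markov's inequality gives $\sum_{m<i\le n}a(z_i)\le W/4$ with probability $1-O_{|Y|}(1/k)$. In that case no term is truncated, and the sum bounds the increase in $\log L$.

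*Step 2: The ratio $\hat q_{S_n}/\alpha$ is nearly constant under $\hat q_{S_n}$.* Apply Lemma 9 to the first $n+1$ of $T$ examples, with
$$F=1\{\theta\text{ good}\}\min\{\log L(S_{n+1}),W\},\qquad g(z,U)=\frac{\hat q_U(z)}{\hat q_U(z)+\alpha(z)}.$$
The resulting bound is $W\sqrt{2/(k^5-k)}\to0$. Write $z=z_{n+1}$ and $z'=z_T$, and let
$$I(z)=\min\{\log L(S_n,z),W\}-\min\{\log L(S_n),W\}.$$
Interchanging $z$ and $z'$ interchanges $g_{n+1}$ and $g_T$. Therefore
$$\mathrm E_Q\big[1\{\theta\text{ good}\}\,(I(z)-I(z'))(g_{n+1}-g_T)\big]\to0.\tag{7}$$
Since $|I(z)|\le-\log\hat q_{S_n}(z)+a(z)$, the variable $1\{\theta\text{ good}\}I(z)$ has second moment $O_{|Y|}(1)$.

Put $\phi(z)=g(z,S_n)$. For $s,t>0$ and $r\ge0$,
$$\Big|\frac s{s+r}-\frac t{t+r}\Big|\le\frac{|\sqrt s-\sqrt t|}{\sqrt s+\sqrt t}.$$
Conditioning on $U_{n+1}$, and bounding squared Hellinger distance by KL divergence, gives
$$\mathrm E_Q(g_{n+1}-\phi(z))^2\le e_n-e_{T-1}\to0.$$
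The same holds for $g_T-\phi(z')$. So we may replace $g_{n+1}-g_T$ in (7) by $\phi(z)-\phi(z')$.

The integrand is now nonnegative, since $I$ and $\phi$ are both nondecreasing functions of $\hat q_{S_n}/\alpha$. On $E$, the function $I$ is the logarithm of this ratio, truncated at a level of at least $W/2$. The function $\phi$ is the logistic function of the same logarithm. Hence, on $E$,
$$|\phi(z)-\phi(z')|\le|I(z)-I(z')|+e^{-W/2}.$$
Using $dH/dQ\le1/\pi$ and $H(E)\to1$, we conclude that $\mathrm E_H(\phi(z)-\phi(z'))^2\to0$.

Under $Q$, the mutual information between $z$ and $z'$ given $S_n$ is $e_n-e_{n+1}\to0$. Their conditional law given $S_n$ is the same under $H$. By Pinsker's inequality and $dH/dQ\le1/\pi$, we may treat them as conditionally independent. Thus
$$\mathrm E_H\,\mathrm{Var}_{z\sim D\times\hat q_{S_n}}\phi(z)\to0.\tag{8}$$

*Step 3: Passing to the limit.* By Jensen's inequality, the $H$-expected total variation error of $\hat q_{S_n}$ is at least that of $\hat q_{S_m}$, and so at least $\eta$. By Lemma 8, the probability of any fixed event under $D\times\hat q_{S_n}$ tends in $L^1(H)$ to its probability under $P$.

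Apply this to a countable generating algebra, and use (8). We can then select realizations $\mu_m$ of $\hat q_{S_n}$ such that:

1. $\mathrm E_x\|\mu_m(\cdot|x)-\alpha(\cdot|x)\|_{TV}\ge\eta/2$;
2. $\mu_m(y|\cdot)\to\alpha(y|\cdot)$ weakly in $L^2(D)$ for each $y$;
3. the variance of $\mu_m/(\mu_m+\alpha)$ under $D\times\mu_m$ tends to zero.

Along a subsequence, the corresponding mean in (3) tends to some $t\in[0,1]$. Along a further subsequence,
$$\sum_y\mu_m(y|x)\Big(\frac{\mu_m(y|x)}{\mu_m(y|x)+\alpha(y|x)}-t\Big)^2\to0\quad\text{for almost every }x.$$
So every limit point $\mu$ of $\mu_m(\cdot|x)$ satisfies $\mu(y)/(\mu(y)+\alpha(y|x))=t$ whenever $\mu(y)>0$.

By property 2 and Mazur's lemma, $\alpha(\cdot|x)$ lies in the closed convex hull of these limit points for almost every $x$. In particular, some limit point gives positive probability to a label with $\alpha(y|x)>0$, so $0<t<1$. Put $c=(1-t)/t$. Each limit point is then $\alpha(\cdot|x)$ conditioned on a set of probability $c$.

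If $c=1$, then $\mu_m\to\alpha$ almost everywhere, contradicting property 1. Hence $c<1$, and $\alpha$ is splittable. □

## C The remaining lower bounds

Both constructions use tables of random functions. We bound the probability of a bad event on average over the tables, and then fix tables that attain the average. The bad event does not depend on $N$.

**Proof of Theorem 4.** Let $D$ be uniform on a finite set so large that the training and test inputs are distinct with probability at least $1/2$. Let $\alpha(1|x)=1/4$. A labeling with $s$ ones has probability $a_s=4^{-m}3^{m-s}\le3/4$.

Put $s_0=\lfloor m/4\rfloor$ and $J=\lfloor K/5\rfloor-1$. For $0\le j\le J$, table $j$ contains $M_j=\lceil1/a_{s_0+j}\rceil$ deterministic predictors whose values are iid Bernoulli$(1/4)$. Give each of them weight $20^{-j}a_{s_0+j}$, and give the target weight $20^{-J-1}$. The total weight is at most 3, so after normalization the target has mass at least $e^{-K}$.

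Suppose the inputs are distinct and $s=s_0+i$ for some $0\le i\le J$. By the local limit theorem for the binomial, this has probability $\Omega(\min\{1,K/\sqrt m\})$. Each table predictor is then consistent with $S$ independently with probability $a_s$. Multiply all weights by their likelihood ratios against the target. The following events are independent, and each has probability $\Omega(1)$.

- No predictor in the tables $j<i$ is consistent. Here $a_s\sum_{j<i}M_j\le1$.
- Exactly one predictor in table $i$ is consistent. Its updated weight is $20^{-i}$.
- The later tables and the target have total updated weight at most $20^{-i}/3$. This follows from Markov's inequality, since the mean is at most $2\cdot20^{-i}/19$.

When all three occur, one predictor has posterior mass at least $3/4$. It says 1 at the test input with probability $1/4$. The vote is then 1 with probability at least $1/2$, at a cost of $1/2$. □

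**Proof of Theorem 6(b).** Let the features be iid uniform on an alphabet so large that, with probability at least $1/2$, the $m+1$ inputs differ pairwise in every feature. We condition on this event.

For each nonempty $R$, let $\hat p(\cdot|R)$ be uniform on a table of $M$ independent random Boolean functions of the features in $R$. Each corresponding predictor gives probability $3/4$ to its function's value. For $R=\emptyset$, use the single predictor $f_\theta(1|x)=\frac12+\frac1{4m}$.

Let $\ell_\theta=\prod_i2f_\theta(z_i)$. Then $\log\ell_{\theta^*}$ is a sum of $m$ iid terms, each with mean $I=\frac34\log\frac32+\frac14\log\frac12$ and variance below $1/4$. Take
$$M=\big\lceil e^{Im-\sqrt m}/40\big\rceil.$$
The sum $Z$ of the other likelihoods in table $R^*$ has mean $M-1$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$,
$$|\log\ell_{\theta^*}-Im|\le\sqrt m\quad\text{and}\quad Z\le e^{Im-\sqrt m}/10.$$
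On this event, the true posterior gives $\theta^*$ mass at least $10/11$, and the average likelihood in its table is at most $44e^{2\sqrt m}$.

The sign of $\hat q_S(1|x)-\frac12$ is that of
$$(f+1)\int\ell_\theta\,\big(f_\theta(1|x)-\tfrac12\big)\,\hat p(d\theta).$$
The empty subset contributes at least $(1-\frac1{2m})^m/(4m)\ge1/(8m)$. The subset $R^*$ contributes at most $11e^{2\sqrt m-\kappa}\le1/(8m)$ in absolute value, because $\kappa\ge8\sqrt m$.

The table values at the test input are fresh fair bits. So the total contribution of the remaining subsets is symmetric about zero, and is independent of the target's value there. With conditional probability at least $1/4$, that contribution is nonnegative and the target's value is 0.

Altogether, with probability at least $1/16$, we have both $\hat q_S(1|x)\ge1/2$ and $q_S(1|x)\le13/44<0.3$. The vote is then 1 with probability at least $1/2$, at a cost of at least $0.4$. Hence $\mathcal E_m\ge1/80$. □
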